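# Control of Schulze Voting by Inventing Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulze voting cannot be swayed by cloning a candidate, and it resists constructive control by adding candidates from a given pool. We ask what a chair can achieve by inventing spoilers and choosing their places in the ballots. Suppose a candidate receives at least a share $\rho$ of the vote in every pairwise contest. When the number of voters is large compared with the logarithm of the number of candidates, $k$ spoilers suffice to elect that candidate if

$$\rho>\frac{2}{k+2+\sqrt{k^2+4}},$$

and this threshold is sharp. It is about 38.2% for one spoiler and 29.3% for two. Deciding whether $k$ spoilers suffice is NP-hard for every fixed $k\ge1$. Both results also hold for Ranked Pairs, River, Stable Voting, and every other refinement of Split Cycle.

We then require every spoiler to be Pareto-dominated by an original candidate. Such spoilers can always make Schulze voting return exactly the Minimax winners. For Schulze voting in the nonunique-winner model, destructive control by dominated spoilers is in P, while constructive control is NP-complete even when their number is unlimited.

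## 1 Preliminaries

### 1.1 Schulze Voting

Schulze voting [Sch11] compares candidates by the strongest paths between them. It is independent of clones, so a chair gains nothing by entering a copy of someone who is already running. A new candidate who is not a copy, however, can create new paths. We study how far this can be exploited.

An election $(C,V)$ has $m\ge2$ candidates and $n$ voters, each with a strict ranking. It is convenient to measure an edge by the voters who disagree with it. Let $D(a,b)$ be the set of voters who rank $b$ above $a$, and let $d(a,b)=|D(a,b)|$. The net advantage of $a$ over $b$ is $n-2d(a,b)$, so strong edges have small $d$. Transitivity of the ballots gives

$$D(a,c)\subseteq D(a,b)\cup D(b,c).\tag{1}$$

We say that $y$ *dominates* $z\ne y$ if $d(y,z)=0$. In that case (1) gives

$$D(y,v)\subseteq D(z,v)\quad\text{for every }v.\tag{2}$$

A pair $(a,b)$ of distinct candidates is a *$t$-edge* if $d(a,b)\le t$. We say that $a$ *$t$-reaches* $b$ if a possibly empty path of $t$-edges leads from $a$ to $b$. Candidate $a$ *defeats* $b$ if, at some level $t$, $a$ $t$-reaches $b$ but $b$ does not $t$-reach $a$. The *Schulze winners* are the undefeated candidates. A dominated candidate is always defeated.

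The *support* of $p$ is

$$\delta(p)=\min_{x\ne p}d(x,p),$$

the number of votes $p$ receives in its worst pairwise contest. No other candidate reaches $p$ at a level below $\delta(p)$. The *Minimax winners* are the candidates of greatest support.

A candidate $p$ is a *Split Cycle winner* [HP23] if $p$ $d(x,p)$-reaches $x$ for every $x\ne p$. A *Split Cycle refinement* is a voting system that always returns a nonempty set of Split Cycle winners. Schulze voting, Ranked Pairs, River, and Stable Voting are all of this kind (see [DBH25]).

#### 1.1.1 Example Election

The middle column below is a standard type of election in which $p$ loses to each member of a cycle. The right column adds a candidate $z$.

| # Voters | Original preferences | With $z$ |
|---|---|---|
| 4 | $a>b>c>p$ | $a>z>b>c>p$ |
| 4 | $b>c>a>p$ | $b>c>a>p>z$ |
| 4 | $c>a>b>p$ | $c>a>z>b>p$ |
| 3 | $p>a>b>c$ | $p>a>z>b>c$ |
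| 3 | $p>b>c>a$ | $p>b>c>a>z$ |
| 3 | $p>c>a>b$ | $p>c>a>z>b$ |

Originally $a$, $b$, and $c$ win, and a majority ranks $p$ last. Every voter prefers $a$ to the newcomer. Yet now $d(p,z)=8$ and $d(z,b)=d(b,c)=d(c,a)=7$, while $\delta(p)=9$. So $p$ has become the only Schulze winner.

### 1.2 Election Manipulative Actions

In a control problem [BTT92], a chair changes the structure of an election. The goal is *constructive* if it is to make a distinguished candidate a winner, and *destructive* [HHR07] if it is to exclude that candidate from the winners. We use this nonunique-winner model unless we say otherwise. All the actions below can change the outcome. A system is *vulnerable* to such an action if the decision problem is in P, and *resistant* if it is NP-hard.

### 1.3 Control

An *extension* of $(C,V)$ inserts new candidates, called *spoilers*, into the ballots without changing any voter's order on $C$. The members of $C$ are the *originals*. Since the chair chooses the insertions, this models the worst damage that new entrants could do.

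**Control by Inventing Candidates**

- **Given** An election $(C,V)$, a candidate $p\in C$, and $k\in\mathbb N$.
- **Question (Constructive)** Is $p$ a winner of some extension with at most $k$ spoilers?
- **Question (Destructive)** Is $p$ a nonwinner of some such extension?

A chair may be unable to devise attractive proposals but quite able to devise worse versions of existing ones. A spoiler is *dominated* if some original dominates it.

**Control by Inventing Dominated Candidates**

- **Given** An election $(C,V)$, a candidate $p\in C$, and $k\in\mathbb N$.
- **Question (Constructive)** Is $p$ a winner of some extension with at most $k$ spoilers, all dominated?
- **Question (Destructive)** Is $p$ a nonwinner of some such extension?

The *unlimited* version of each problem omits $k$.

## 2 Results

Parkes and Xia [PX12] showed that Schulze voting resists constructive control by adding candidates. Menton and Singh [MS12] extended this to unlimited adding, and Maushagen et al. [MNN+24] treated further control types. In these works the spoilers' places in the ballots are part of the input. The reduction of Menton and Singh gives $p$ strong paths through a specially built helper candidate, which suggests asking what happens if the chair can build such helpers.

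Our first constructive problem is the possible-winner problem with new candidates of Chevaleyre et al. [CLM+12], who studied scoring rules. Xia, Lang, and Monnot [XLM11] proved it NP-complete for Bucklin, Copeland$^0$, and Minimax. For Schulze voting, the closest results we know are counterexamples to axioms. Döring, Brill, and Heitzig [DBH25] showed that a dominated candidate can change the winner, and Delemazure [Del26] showed that independence of clones fails for approximate clones. We determine the extent of the spoilers' power and the complexity of using it:

- Unlimited spoilers can make $p$ a Schulze winner exactly when $p$ is undominated.
- In large electorates, every Split Cycle refinement has the same sharp support threshold for $k$ spoilers.
- Every Split Cycle refinement resists constructive control by inventing candidates, for every fixed $k\ge1$.
- Dominated spoilers can make the Schulze winners equal the Minimax winners.
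- The least number of dominated spoilers that unseat a Schulze winner can be computed in polynomial time, but electing a given candidate with them is NP-complete.

| Control by | Constructive | Destructive |
|---|---|---|
| Inventing Candidates | **R** | V |
| Inventing Candidates (unlimited) | **V** | V |
| Inventing Dominated Candidates | **R** | **V** |
| Inventing Dominated Candidates (unlimited) | **R** | **V** |

*Table 1: Schulze voting is resistant (R) or vulnerable (V). Bold entries are proved below. The other two are immediate, since a spoiler can be placed first on every ballot.*

### 2.1 Building Paths

We begin with two ways of certifying a win.

**Lemma 2.1.**

1. *If $\delta(p)\ge t$ and $p$ $t$-reaches every candidate, then $p$ is a Schulze winner.*
2. *Suppose the candidates are partitioned into a sequence of groups starting with $\{p\}$. If no $t$-edge leads to an earlier group, and every candidate other than $p$ receives a $t$-edge from an earlier group, then $p$ is the unique winner under every Split Cycle refinement.*

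*Proof.* In part 1, nobody else reaches $p$ below level $t$, and $p$ reaches everybody from level $t$ on. In part 2, each $v\ne p$ receives a $t$-edge from a candidate that $v$ does not $t$-reach. So $v$ is not a Split Cycle winner. ∎

Our constructions use the classical observation that a long path of large majorities can be formed by overruling a few voters at a time. Fix disjoint voter sets $S_1,\dots,S_r$. In each ballot choose two gaps, a *low slot* and a *high slot* that is no lower. The resulting *ladder* has spoilers $z_1,\dots,z_r$, called *rungs*. The voters in $S_1\cup\dots\cup S_j$ put $z_j$ in their high slot, and the others put it in their low slot. Rungs sharing a gap appear in index order. Then

$$D(z_i,z_j)\subseteq S_{i+1}\cup\dots\cup S_j\qquad(i<j).\tag{3}$$

Rungs of different ladders that share a gap may be interleaved arbitrarily.

### 2.2 Inventing Candidates

A *top ladder* has its low slot directly below $p$ and its high slot at the top of the ballot. Put $H=S_1\cup\dots\cup S_r$. For every original $x\ne p$ we have

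$$D(p,z_j)=S_1\cup\dots\cup S_j,\qquad D(z_r,x)=D(p,x)\setminus H,\qquad d(x,z_j)\ge d(x,p).\tag{4}$$

#### 2.2.1 Unlimited Constructive Case

**Proposition 2.2.** *If $k\ge1$ and $\delta(p)\ge n/(k+1)$, then $k$ spoilers can make $p$ a Schulze winner. In particular, unlimited constructive control succeeds if and only if $p$ is undominated.*

*Proof.* Let $t=\delta(p)$. Since $n-t\le kt$, we can take a top ladder with $k$ sets of size at most $t$ and $|H|=n-t$. By (3) and (4), $p$ $t$-reaches everyone. The $t$ voters outside $H$ prefer $p$ to every rung, so the support of $p$ is still $t$. Lemma 2.1(1) applies.

An undominated $p$ has $\delta(p)\ge1$, so $k=n$ suffices. A dominated $p$ is defeated in every extension. ∎

#### 2.2.2 The Threshold for $k$ Spoilers

In a large electorate the chair can do better by choosing $H$ at random. For $k\ge1$ let

$$\rho_k=\frac{2}{k+2+\sqrt{k^2+4}}.$$

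This is the smaller root of $(1-\rho)(1-k\rho)=\rho$, and $\rho_k<1/(k+1)$. In particular $\rho_1=(3-\sqrt5)/2$ is the inverse square of the golden ratio.

**Theorem 2.3.** *Fix $k\ge1$ and any Split Cycle refinement.*

1. *Let $0<\varepsilon\le\frac1{k+1}-\rho_k$. If $n\ge2\varepsilon^{-2}\ln m$ and $\delta(p)\ge(\rho_k+\varepsilon)n$, then $k$ spoilers can make $p$ the unique winner.*
2. *For every rational $\rho$ with $0<\rho<\rho_k$, there are elections on a fixed candidate set, with $n$ arbitrarily large and $\delta(p)=\rho n$, such that $p$ wins no extension with at most $k$ spoilers.*

*Proof of part 1.* Put $t=\lceil(\rho_k+\varepsilon/2)n\rceil$. Since $\varepsilon n/2\ge(\ln m)/\varepsilon>1$, we have $t<(\rho_k+\varepsilon)n$. Hence $t<\delta(p)$ and $(k+1)t<n$.

Choose $H$ uniformly among the sets of $kt$ voters. For each original $x\ne p$,

$$\mathbb E\,|D(p,x)\setminus H|\le\frac{(n-t)(n-kt)}n\le(1-\rho_k)(1-k\rho_k)n=\rho_kn.$$

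Hoeffding's inequality [Hoe63] states that the intersection of a uniformly random $g$-subset with a fixed set exceeds its mean size by at least $s>0$ with probability at most $\exp(-2s^2/g)$. Applied to $V\setminus H$, it gives

$$\Pr\big[\,|D(p,x)\setminus H|>t\,\big]\le\exp(-\varepsilon^2n/2)\le1/m.$$

There are $m-1$ rivals, so some $H$ satisfies $|D(p,x)\setminus H|\le t$ for all of them.

Split this $H$ into $k$ sets of size $t$ and add the top ladder. Consider the groups $\{p\},\{z_1\},\dots,\{z_k\},C\setminus\{p\}$. By (3) and (4), each candidate other than $p$ receives a $t$-edge from the preceding group. A backward edge from an original has $d\ge\delta(p)>t$, and a backward edge from a rung has $d\ge n-kt>t$. Lemma 2.1(2) applies. ∎

*Proof of part 2.* Write $\rho=a/q$. Since $\rho<\rho_k$, we can choose an integer $M$ with

$$(1-\rho)(1-k\rho)-M^{-1/2}>\rho.$$

The candidates are $p,x_1,\dots,x_M$. Take equally many voters of each type $(\omega,\sigma)\in\{1,\dots,q\}^M\times\{+,-\}$, voting as follows.

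- Candidate $x_j$ is below $p$ exactly when $\omega_j\le a$.
- On each side of $p$, the rivals appear in increasing index order if $\sigma=+$, and in decreasing order otherwise.

Put $t=\rho n$. Then $d(x_j,p)=t$, and by symmetry $d(x_i,x_j)=n/2>t$ for $i\ne j$.

Suppose $p$ is a Split Cycle winner of an extension with at most $k$ spoilers. Then $p$ $t$-reaches every $x_j$. Follow a simple path of $t$-edges from $p$ until it first meets a rival, and let $z_1,\dots,z_r$ be the spoilers passed. By (1), $(r+1)t\ge n-t>kt$. Thus $r=k$, and the path contains every spoiler.

Let $H$ be the union of the sets $D$ along its first $k$ edges. Then $|H|\le kt$, and $D(p,z_i)\subseteq H$ for every $i$.

Under the uniform distribution on voters, the events $D(p,x_j)$ are independent and have probability $1-\rho$. So the functions $f_j=\mathbf 1_{D(p,x_j)}-(1-\rho)$ are orthogonal and have norm at most 1. Bessel's inequality gives $\sum_j\langle f_j,\mathbf 1_{V\setminus H}\rangle^2\le1$. For some $j$, therefore,

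$$\frac{|D(p,x_j)\setminus H|}{n}\ge(1-\rho)(1-k\rho)-M^{-1/2}>\rho.$$

By (1), $D(z_i,x_j)\supseteq D(p,x_j)\setminus H$, so no spoiler has a $t$-edge to $x_j$. Neither does $p$ or another rival. This contradicts the fact that $p$ $t$-reaches $x_j$. ∎

#### 2.2.3 Limited Constructive Case

**Theorem 2.4.** *For every fixed $k\ge1$, it is NP-hard to distinguish the following two cases:*

- *One spoiler can make $p$ the unique winner under every Split Cycle refinement.*
- *No extension with at most $k$ spoilers has $p$ as a Split Cycle winner.*

Thus every Split Cycle refinement is resistant in both winner models. Unless P = NP, the least number of spoilers also has no polynomial-time constant-factor approximation.

*Proof.* For a family $\mathcal E$ of nonempty subsets of a set $U$, let $\tau$ be the least size of a set meeting all of them. For every constant $g$, it is NP-hard to distinguish $\tau\le h$ from $\tau>gh$, where $h\ge1$ is part of the input [BGLR93, DS14]. We use $g=3k$.

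We may assume that every set has exactly $h+1$ elements. To arrange this, first take $|U|$ disjoint copies of the instance, scaling $h$ accordingly. Then pad each set with elements of its own, which does not change $\tau$.

Put $s=2h+1$, $F=(k+1)s+1$, and $w=2|U|+2F$. The candidates are:

- The distinguished candidate $p$.
- Helpers $y_1,\dots,y_w$.
- A set $X$ containing a rival $x_e$ for each $e\in\mathcal E$.

The voters are:

- $s$ *anchors*, voting $p>y_1>\dots>y_w>X$.
- Voters numbered $1,\dots,w$, consisting of two for each element of $U$ and $2F$ *fillers*. Let $A_e$ be the set of the $s+1$ voters belonging to elements of $e$. Voter $i$ votes

$$\{x_e:i\in A_e\}>y_i>\dots>y_w>\{x_e:i\notin A_e\}>p>y_1>\dots>y_{i-1}.$$

Subsets of $X$ are listed in a fixed order, except that $F$ of the fillers use the reverse order. It follows that

- $d(p,y_1)=d(y_j,y_{j+1})=1$ and $d(x_e,p)=s$;
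- $A_e\subseteq D(v,x_e)$ for $v\in\{p,y_1,\dots,y_w\}$, with equality for $v=y_w$;
- $d(x_f,x_e)\ge F$ for $f\ne e$.

Suppose there is a hitting set of size at most $h$. The voters belonging to its elements rank a spoiler $z$ first, and all others rank $z$ directly below $y_w$. Then $d(y_w,z)\le2h$, and $d(z,x_e)\le|A_e|-2=2h$ for every $e$. The anchors rank the groups $\{p\},\{y_1\},\dots,\{y_w\},\{z\},X$ in this order, so every backward edge has $d\ge s>2h$. Lemma 2.1(2) applies.

Conversely, suppose $p$ is a Split Cycle winner of an extension with at most $k$ spoilers. Then there is a tree of $s$-edges, directed away from $p$, that contains all of $X$. Let $H$ be the union of the sets $D(u,z)$ over the tree edges $(u,z)$ that enter spoilers. Each spoiler has at most one parent, so $|H|\le ks$.

Fix $e$, and let $v$ be the last original before $x_e$ on its tree path. By (1), $|D(v,x_e)\setminus H|\le s$. In particular $d(v,x_e)<F$, so $v\notin X$. Hence $|A_e\setminus H|\le s$, and $H$ meets $A_e$. The elements with a voter in $H$ therefore form a hitting set of size at most $ks\le3kh$. ∎

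### 2.3 Inventing Dominated Candidates

From here on the voting system is Schulze voting. By (2), dominated spoilers leave the support of every original unchanged.

#### 2.3.1 Electing the Minimax Winners

The *full ladder* under an original $y$ has $n$ singleton sets $S_j$. Its low slot is below all originals, and its high slot is directly below $y$. All its rungs are dominated by $y$. Every original has a 1-edge to the first rung, and so 1-reaches the last rung $z_n$. Moreover $d(z_n,x)=d(y,x)$ for every original $x\ne y$.

**Theorem 2.5.** *Every election has an extension by $mn$ dominated spoilers whose Schulze winners are exactly the original Minimax winners.*

*Proof.* Add the full ladder under every original. Now every original reaches each original $x$ at level $\max\{1,\delta(x)\}$.

Let $p$ be a Minimax winner. Some original is undominated, so $\delta(p)\ge1$. Then $p$ $\delta(p)$-reaches all originals, and through them all spoilers. It wins by Lemma 2.1(1). An original $x$ with $1\le\delta(x)<\delta(p)$ is defeated by $p$ at level $\delta(x)$. Every remaining candidate who is not a Minimax winner is dominated. ∎

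#### 2.3.2 Destructive Cases

**Theorem 2.6.** *Let $p$ be a Schulze winner. The least number of dominated spoilers that make $p$ lose can be computed in polynomial time. No number suffices if and only if $p$ $\delta(p)$-reaches every original.*

*Proof.* For $1\le t<n$, let $R_t$ be the set of candidates that $p$ $t$-reaches in the original election. For distinct originals $a,v$, put $w_t(a,v)=0$ if $d(a,v)\le t$. Otherwise put

$$w_t(a,v)=\min\left\{\left\lceil\frac{|D(a,v)\cup D(y,v)|}{t}\right\rceil-1\ :\ y\in C\setminus\{v\},\ d(y,v)\le t\right\},$$

where $\min\emptyset=\infty$. We claim that the required number is the least $w_t$-weight of a path from $C\setminus R_t$ to $p$, minimized over $t$. This is computable by shortest paths.

Suppose first that $x$ defeats $p$ at level $t$ in an extension by dominated spoilers. If $x$ is a spoiler, an original dominating $x$ also defeats $p$ at that level. So we may assume $x\in C$. We have $t\ge1$ because $p$ is undominated, and $t<n$ because $p$ does not $t$-reach $x$. Also $x\notin R_t$.

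Split a simple path of $t$-edges from $x$ to $p$ into segments $a,z_1,\dots,z_r,v$ between consecutive originals. If $r=0$, then $w_t(a,v)=0$. Otherwise let $y$ be an original dominating $z_r$. We have $y\ne v$, since $d(z_r,y)=n$. By (1) and (2),

$$d(y,v)\le t\quad\text{and}\quad|D(a,v)\cup D(y,v)|\le(r+1)t.$$

Thus $w_t(a,v)\le r$, and the total weight is at most the number of spoilers.

For the converse, take a path of least finite $w_t$-weight from $C\setminus R_t$ to $p$, starting at $x$. Consider an edge $(a,v)$ on it of weight $r>0$, with the minimum attained by $y$. Then $y\in R_t$, since otherwise starting with the edge $(y,v)$ would give a lighter path.

Choose disjoint sets $S_1,\dots,S_r\subseteq D(a,v)\setminus D(y,v)$ of size at most $t$, with union $S$ as large as possible. Add a ladder with high slot directly below $y$ and low slot directly below the lower of $a$ and $y$. Its rungs are dominated by $y$, and

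$$D(a,z_1)\subseteq S_1,\qquad D(z_r,v)=\big(D(a,v)\cup D(y,v)\big)\setminus S.$$

The last set has at most $t$ members, so $a$ now $t$-reaches $v$.

After doing this for every edge of positive weight, $x$ $t$-reaches $p$. Every spoiler is dominated by a member of $R_t$. By (2), no $t$-edge leaves the set consisting of $R_t$ and the spoilers. Hence $x$ defeats $p$, which proves the claim.

Finally, all weights into $p$ are infinite when $t<\delta(p)$, and all are finite when $t\ge\delta(p)$. Since $R_t$ grows with $t$, control is possible exactly when $p$ fails to $\delta(p)$-reach some original. ∎

#### 2.3.3 Constructive Cases

We first show that the chair never needs more than polynomially many spoilers.

**Lemma 2.7.** *If dominated spoilers can make $p$ a Schulze winner, then at most $m(n+1)$ are needed.*

*Proof.* Let $E'$ be a successful extension. Let $\lambda(v)$ be the least level at which $v$ reaches $p$ in $E'$. Then $\lambda(p)=0$, $\lambda(v)\ge1$ for $v\ne p$, and $p$ $\lambda(v)$-reaches $v$. Also

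$$\lambda(u)\le\max\{d(u,v),\lambda(v)\}.\tag{5}$$

We build an extension $E''$ consisting of the originals and at most one *tower* for each original $y$. A tower consists of:

- A spoiler $s_y$ of $E'$, dominated by $y$, with $\lambda(s_y)=\lambda(y)$.
- A ladder with $n$ singleton sets, low slot directly below $s_y$, and high slot directly below $y$. These slots are gaps in the ballots of $E'$.

We also *mark* originals, beginning with $p$. We maintain that, in $E''$, $p$ $\lambda(y)$-reaches $y$ if $y$ is marked, and $\lambda(y)$-reaches the whole tower of $y$ if it has one. Call a candidate of $E'$ *handled* if it is a marked original, or a spoiler dominated by an original that is marked or has a tower.

While unmarked originals remain, choose one, $x$, with $t=\lambda(x)$ least. These values of $t$ never decrease. On a path of $t$-edges from $p$ to $x$ in $E'$, let $v$ be the first unhandled candidate and $u$ its predecessor. Since $v$ $t$-reaches $x$, we have $\lambda(v)\le t$.

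In $E''$, $p$ already $t$-reaches a candidate that equals or dominates $u$, namely a marked original or the last rung of a tower. By (2), that candidate has a $t$-edge to $v$. There are two cases.

- If $v$ is an original, then $\lambda(v)=t$ by the choice of $x$. Mark $v$.
- Otherwise $v$ is dominated by an unmarked original $y$ without a tower, and $t\le\lambda(y)\le\lambda(v)\le t$. Build the tower of $y$ with $s_y=v$.

Both steps preserve the invariant, and all originals are marked within $2m$ steps.

Give each rung in the tower of $y$ the value $\lambda(y)$. We check that (5) holds throughout $E''$. If $u$ is an original and $v$ is such a rung, this follows from $d(u,v)\ge d(u,s_y)$. So (5) holds whenever $u$ is an original. If $u$ lies in the tower of $y$, it then follows from $d(u,v)\ge d(y,v)$.

Applying (5) along paths shows that no $u$ reaches $p$ in $E''$ below level $\lambda(u)$. Since $p$ $\lambda(u)$-reaches $u$, it is a winner of $E''$. ∎

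**Theorem 2.8.** *For Schulze voting, constructive control by inventing dominated candidates is NP-complete, both in the unlimited version and with $k$ in the input.*

*Proof.* Lemma 2.7 puts both problems in NP and reduces the unlimited version to the limited one. We reduce Hitting Set to the unlimited version. An instance consists of a family $\mathcal E$ of nonempty subsets of $U$ and a budget $t\ge1$.

The candidates are $p$, a block $Y$, and a block $B_e$ for each $e\in\mathcal E$. Write $B=\bigcup_eB_e$. Every ballot keeps each block contiguous. There are five types of voters:

1. $t-1$ voters with $p>Y>B$.
2. One voter with $p>B>Y$.
3. One voter with $Y>p>B$.
4. For each $u\in U$, a voter $u$ with $\{B_e:u\notin e\}>Y>\{B_e:u\in e\}>p$.
5. Voters with $B>Y>p$. At least $t+1$ list the blocks $B_e$ in a fixed order, and at least $t+1$ in the reverse order. We take just enough to make $n$ divisible by $t(t+1)$.

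Give $Y$ exactly $n/t$ members and each $B_e$ exactly $n/(t+1)$ members. To order a block $c_1,\dots,c_L$, split the voters into $L$ equal groups, and let group $i$ rank $c_i>c_{i+1}>\dots>c_{i-1}$, with indices modulo $L$. Then $d(c_i,c_{i+1})=n/L$, and no edge inside the block has smaller $d$.

For $y\in Y$ and $b\in B_e$, we have $d(y,p)=t$ and $d(b,p)=t+1$. The set $D(b,y)$ consists of the $t$ voters of types 1 and 3 together with the voters in $e$. All other edges that are not inside a block have $d\ge t+1$ because of type 5. Thus the only $t$-edges lie within $Y$ or lead from $Y$ to $p$. Moreover $\delta(p)=t$, and $\delta(b)=t+1$ for all $b\in B$.

Suppose $H$ is a hitting set with $|H|\le t$. Fix $y\in Y$. Add a ladder $Z$ with high slot directly below $y$ and low slot directly below the lower of $y$ and $p$. Take $S_1=H$, followed by one singleton for each remaining voter. Also add the full ladder under each member of $B$.

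We have $D(p,z_1)\subseteq H$, and the last rung of $Z$ has a $t$-edge to the successor of $y$ in its block. So $p$ $t$-reaches all of $Z\cup Y$. Using the full ladders, $p$ $(t+1)$-reaches everyone. Nobody else reaches $p$ below level $t$, so it remains to see who $t$-reaches $p$.

Each rung of $Z$ is ranked above $B_e$ by the $t$ voters of types 1 and 3, and by a voter in $H\cap e$. So no member of $B$ has a $t$-edge into $\{p\}\cup Y\cup Z$. By (2), no rung of a full ladder has one either. Thus only members of $\{p\}\cup Y\cup Z$ $t$-reach $p$, and $p$ wins.

Conversely, suppose $p$ wins an extension by dominated spoilers. Each $b\in B$ still has support $t+1$, so $p$ does not $t$-reach $b$. Hence $b$ does not $t$-reach $p$. On the other hand, the members of $Y$ have $t$-edges to $p$, so there is a path of $t$-edges from $p$ to $Y$.

Let $v$ be the first candidate on this path that is neither $p$ nor dominated by $p$. It exists because $p$ dominates no member of $Y$. By (2), $d(p,v)\le t$, so $v$ is a spoiler. Since $v$ $t$-reaches $p$, we have $d(b,v)\ge t+1$ for every $b\in B$. In particular, an original that dominates $v$ must be some $y\in Y$.

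Fix $e$ and $b\in B_e$. By (1), $D(b,v)\subseteq D(b,y)$, and only $t$ members of $D(b,y)$ lie outside $e$. So some voter $u\in e$ ranks $v$ above $b$. That voter ranks $b$ above $p$, and therefore belongs to $D(p,v)$. It follows that $D(p,v)\cap U$ is a hitting set of size at most $t$. ∎
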